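# Congruence-Based Semantics for Multi-Agent Knowing How Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Fervari, Saravia and Velázquez-Quesada axiomatized *knowing how* for agents with arbitrary indistinguishability relations between plans, and proved satisfiability NP-complete. We extend both theorems to agents whose indistinguishability is prescribed by a *faithful* congruence: each action is confused with finitely many others, and equivalent plans use the same actions up to this confusion. Each agent has either a selection of equivalence classes, or all plans over some set of actions. For every such prescription we give a strongly complete axiomatization and prove NP-completeness, even if the congruences are undecidable. For one agent with all plans, faithful congruences yield exactly two logics. We also identify two limits. Satisfiability is NEXPTIME-complete for an agent who has all plans and only counts actions modulo a fixed $n\ge2$. It is undecidable for a fixed pair of decidable faithful congruences if both agents must have all plans.

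## 1 Introduction

Epistemic logic [9] describes what an agent knows through the situations she cannot tell apart. Its traditional subject is *knowing that*. Wang [11] proposed a logic for *knowing how*, in which $\mathsf{Kh}(\psi,\varphi)$ holds when some sequence of actions is certain to lead from the $\psi$-states of a transition system to its $\varphi$-states. Areces, Fervari, Saravia and Velázquez-Quesada [3] brought indistinguishability into this setting. Each agent has an equivalence relation on her plans, and she knows how to reach a goal when an entire equivalence class achieves it. Their main results are a strongly complete axiomatization and the NP-completeness of satisfiability.

Later work identified classes of these models that recover Wang's semantics [4], and studied model checking when the equivalence classes are regular languages [7]. Satisfiability for Wang's own logic was placed in $\Sigma_2^p$ in [2], and recently shown NP-complete in [1].

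These completeness and satisfiability theorems concern two extremes: either uncertainty is unconstrained, or the agent behaves as if she had none. The examples that motivate [3] lie in between. Their agents confuse certain actions, disregard order, or overlook repetitions. Which logics result from restricting indistinguishability is left as a question in [3].

We study this question for *congruences*, that is, for confusions that persist when plans are placed inside longer plans. Our main assumption is that the congruence is *faithful*: each action is equivalent to finitely many actions, and equivalent plans contain the same actions up to equivalence. The set of actions is countably infinite, as in [3], unless stated otherwise.

**Our contributions.**

1. Fix a faithful congruence for each agent. Specify also whether she has an arbitrary selection of its classes, or all plans over some set of actions. We give a strongly complete axiomatization of the resulting models (Theorem 1), and prove satisfiability NP-complete (Theorem 2). No computability assumption is needed. Taking the congruences to be equality recovers the completeness theorems of [3, 11] and the NP bounds of [1, 3].
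2. For one agent with all plans, a faithful congruence yields Wang's logic if it is generated by confusions between single actions. Every other faithful congruence yields one and the same weaker logic (Corollary 1). That logic also arises over finite alphabets, for every congruence other than equality that only rearranges actions (Theorem 3).
3. The NP bound fails if faithfulness is dropped. For an agent with all plans who counts actions modulo $n\ge2$, satisfiability is NEXPTIME-complete (Theorem 4).
4. It also fails if several agents are required to have all plans. Satisfiability is then undecidable for two suitable decidable faithful congruences (Theorem 5).

**Outline.** Section 2 reviews the framework of [3]. Section 3 introduces the congruence-based semantics, axiomatizes it, compares the resulting logics and determines their complexity. Section 4 proves the two limiting results. Section 5 closes with open questions.

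## 2 A logic of knowing how under uncertainty

**Syntax and semantics.** Let $\mathsf{Prop}$ and $\mathsf{Act}$ be countably infinite, and let $\mathsf{Agt}$ be finite and non-empty. Formulas are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf{Kh}_i(\varphi,\varphi)\qquad(p\in\mathsf{Prop},\ i\in\mathsf{Agt}).$$
A *plan* is a word in $\mathsf{Act}^*$, and $\epsilon$ is the empty plan. A *factor* of a plan is a contiguous subword.

**Definition 1 (Models [3]).** A *model* is a tuple $\mathcal M=\langle W,R,\{S_i\}_{i\in\mathsf{Agt}},V\rangle$. Here $W\ne\varnothing$, $R_a\subseteq W^2$ for each action $a$, and $V:W\to2^{\mathsf{Prop}}$. Each $S_i$ is a non-empty collection of pairwise disjoint, non-empty sets of plans.

A plan $a_1\cdots a_n$ is *strongly executable* (SE) at $w$ if, for all $m<n$, every state reached from $w$ by $a_1\cdots a_m$ has an $a_{m+1}$-successor. It *leads from* $U$ *to* $U'$ if it is SE at every state of $U$ and all its executions from $U$ end in $U'$. A set of plans has one of these properties if all its members do.

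Atoms and Boolean connectives are interpreted as usual, and $[\![\varphi]\!]$ is the set of states satisfying $\varphi$. We put
$$\mathcal M,w\models\mathsf{Kh}_i(\psi,\varphi)\quad\text{iff}\quad\text{some }\pi\in S_i\text{ leads from }[\![\psi]\!]\text{ to }[\![\varphi]\!].$$

Wang's semantics is the single-agent case in which $S$ consists of all singletons.

**Axiomatization.** The formula $\mathsf A\varphi:=\bigvee_i\mathsf{Kh}_i(\neg\varphi,\bot)$ says that $\varphi$ holds everywhere. Put $\mathsf E\varphi:=\neg\mathsf A\neg\varphi$. The system $\mathbf B$ consists of the propositional tautologies, modus ponens, necessitation for $\mathsf A$, and the following axioms.

| Name | Axiom |
|---|---|
| DISTA | $\mathsf A(\varphi\to\psi)\to(\mathsf A\varphi\to\mathsf A\psi)$ |
| TA | $\mathsf A\varphi\to\varphi$ |
| 4KhA | $\mathsf{Kh}_i(\psi,\varphi)\to\mathsf A\mathsf{Kh}_i(\psi,\varphi)$ |
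| 5KhA | $\neg\mathsf{Kh}_i(\psi,\varphi)\to\mathsf A\neg\mathsf{Kh}_i(\psi,\varphi)$ |
| KhE | $(\mathsf E\psi\wedge\mathsf{Kh}_i(\psi,\varphi))\to\mathsf E\varphi$ |
| KhA | $(\mathsf A(\chi\to\psi)\wedge\mathsf{Kh}_i(\psi,\varphi)\wedge\mathsf A(\varphi\to\theta))\to\mathsf{Kh}_i(\chi,\theta)$ |
| COND | $\mathsf{Kh}_i(\bot,\varphi)$ |

This is the system of [3], except that COND appears there as a theorem. With several agents it must be postulated, since reading one agent's modality as constantly false validates all the other axioms and rules.

We also use two axioms from [11], which are not valid over arbitrary models:
$$\mathrm{EMP}_i:\ \mathsf A(\psi\to\varphi)\to\mathsf{Kh}_i(\psi,\varphi),$$
$$\mathrm{COMP}_i:\ (\mathsf{Kh}_i(\psi,\varphi)\wedge\mathsf{Kh}_i(\varphi,\chi))\to\mathsf{Kh}_i(\psi,\chi).$$

## 3 Congruence-based semantics

Think of a laboratory assistant who sees no difference between heating a sample before diluting it and heating it afterwards. She will make the same mistake in any protocol that contains these two consecutive steps. Her indistinguishability is thus a *congruence*: an equivalence $\approx$ on plans such that $\sigma\approx\tau$ implies $\alpha\sigma\beta\approx\alpha\tau\beta$. We write $[\sigma]$ for the class of $\sigma$, and $\langle a\rangle:=[a]\cap\mathsf{Act}$ for the set of actions equivalent to the action $a$.

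**Definition 2 (Faithful congruences).** A congruence is *faithful* if

- **(F1)** whenever $\sigma\approx\tau$ and $a$ occurs in $\sigma$, some member of $\langle a\rangle$ occurs in $\tau$;
- **(F2)** every set $\langle a\rangle$ is finite.

It is *literal* if $a_1\cdots a_m\approx b_1\cdots b_n$ implies $m=n$ and $a_k\approx b_k$ for all $k$.

For examples, partition $\mathsf{Act}$ into finite groups and identify the actions in each group. Then add any equations whose two sides contain the same actions, such as $ab=ba$ (as in trace theory [8]) or $\sigma\sigma=\sigma$. The generated congruence preserves the set of groups represented in a plan, so it is faithful. This covers the three kinds of confusion discussed in [3], and their combinations.

**Definition 3 (Profiles).** A *profile* $\mathcal P$ assigns to each agent $i$ a faithful congruence $\approx_i$, and declares her *selective* or *generative*. A $\mathcal P$-*model* is a model in which:

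- for selective $i$, the collection $S_i$ is a non-empty set of $\approx_i$-classes;
- for generative $i$, it is the set of all $\approx_i$-classes contained in $\mathsf{Act}_i^*$, for some union $\mathsf{Act}_i$ of sets $\langle a\rangle_i$.

The *level* of an agent is 0 if she is selective. For a generative agent it is 2 if her congruence is literal, and 1 otherwise.

The set $\mathsf{Act}_i$ may depend on the model. By (F1), the classes of a generative agent partition $\mathsf{Act}_i^*$, and $[\epsilon]_i=\{\epsilon\}$. Given any congruences $\approx_i$, faithful or not, we call a model *full* if each $S_i$ is the set of all $\approx_i$-classes.

### 3.1 Axiomatization

Let $\mathbf B_{\mathcal P}$ extend $\mathbf B$ by $\mathrm{EMP}_i$ for the agents of levels 1 and 2, and by $\mathrm{COMP}_i$ for those of level 2.

The canonical models of [3, 11] use one action for each true knowing how formula. At level 1 this is not enough, because the agent may combine these actions into unwanted abilities. We therefore first record the required abilities without mentioning plans, and look for suitable plans afterwards.

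**Definition 4 (Ability structures).** An *ability structure* is a tuple $\mathcal A=\langle T,\{D_i\}_{i\in\mathsf{Agt}},V\rangle$, where $T\neq\varnothing$, $V:T\to2^{\mathsf{Prop}}$, and the $D_i$ are disjoint countable sets. Each *ability* $e\in D:=\bigcup_iD_i$ carries non-empty sets $X_e,Y_e\subseteq T$.

A sequence $e_1,\dots,e_r$ is a *chain from $X$ to $Y$* if
$$X\subseteq X_{e_1},\qquad Y_{e_k}\subseteq X_{e_{k+1}}\ \ (1\le k<r),\qquad Y_{e_r}\subseteq Y.$$
For $r=0$ this means $X\subseteq Y$. A chain is *admissible for $i$* if its members lie in $D_i$ and its length is exactly 1 (level 0), at most 1 (level 1), or arbitrary (level 2).

Write $X\Rightarrow_iY$ if $X=\varnothing$ or some chain from $X$ to $Y$ is admissible for $i$. Formulas are evaluated at points of $T$, with $\mathsf{Kh}_i(\psi,\varphi)$ true iff $[\![\psi]\!]\Rightarrow_i[\![\varphi]\!]$.

The first step adapts the canonical construction of [3, 11].

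**Proposition 1.** *Every $\mathbf B_{\mathcal P}$-consistent set is satisfiable in an ability structure.*

*Proof.* Extend the set to a maximally consistent $\Gamma$. Let $T$ consist of the maximally consistent sets containing $\{\varphi\mid\mathsf A\varphi\in\Gamma\}$. Put $V(\Delta)=\Delta\cap\mathsf{Prop}$ and $\|\varphi\|=\{\Delta\in T\mid\varphi\in\Delta\}$.

By TA, $\Gamma\in T$. By 4KhA and 5KhA, all members of $T$ contain the same $\mathsf{Kh}_i$-formulas. Since $\mathsf A$ is a normal modality, the usual existence argument [5, Chapter 4] gives
$$\|\psi\|\subseteq\|\varphi\|\quad\text{iff}\quad\mathsf A(\psi\to\varphi)\in\Gamma.$$

For each $\mathsf{Kh}_i(\psi,\varphi)\in\Gamma$ with $\|\psi\|\ne\varnothing$, put into $D_i$ an ability carrying $(\|\psi\|,\|\varphi\|)$. Its second set is non-empty by KhE.

Then $\mathsf{Kh}_i(\psi,\varphi)\in\Gamma$ implies $\|\psi\|\Rightarrow_i\|\varphi\|$. For the converse, use COND and KhA if $\|\psi\|=\varnothing$. Otherwise, use $\mathrm{EMP}_i$ for a chain of length 0, KhA for length 1, and KhA with $\mathrm{COMP}_i$ for longer chains. Admissibility guarantees that the required axiom is present. By induction, $[\![\varphi]\!]=\|\varphi\|$ for all $\varphi$. ∎

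Next we turn abilities into transitions. When a witness has several actions, its intermediate states also satisfy preconditions, and so start obligations of their own. The following construction keeps track of all of them.

Call a family $(K_e)_{e\in D}$ of non-empty sets of non-empty plans *separated* if, for $e\ne f$, no member of $K_e$ is a factor of a member of $K_f$.

**Lemma 1.** *Given an ability structure and a separated family, there are a transition system $\langle W,R\rangle$ and a surjection $\lambda:W\to T$ with the following properties. Here $\widehat X:=\lambda^{-1}(X)$, and $X,Y\subseteq T$ with $X\ne\varnothing$.*

- **(a)** *$K_e$ leads from $\widehat X_e$ to $\widehat Y_e$.*
- **(b)** *If $\sigma$ leads from $\widehat X$ to $\widehat Y$, there is a chain $e_1,\dots,e_r$ from $X$ to $Y$, possibly empty, such that $\sigma$ has a suffix in $K_{e_1}\cdots K_{e_r}$.*
- **(c)** *If an action $a$ leads from $\widehat X$ to $\widehat Y$, then $a$ begins a member of some $K_f$. If moreover $a\in K_e$, then $X\subseteq X_e$ and $Y_e\subseteq Y$.*

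*Proof.* A *history* of length $n\ge0$ is a sequence $t_0a_1t_1\cdots a_nt_n$ of points and actions such that, for all $l<m\le n$ and all $e$,
$$t_l\in X_e\ \text{ and }\ a_{l+1}\cdots a_m\in K_e\quad\text{imply}\quad t_m\in Y_e.$$
Let $W$ be the set of histories, and let $\lambda$ return the last point. The $a$-successors of $h$ are the histories of the form $h\,a\,t$, with one restriction: a history $t_0$ of length 0 has $a$-successors only if $a$ begins a member of some $K_f$ with $t_0\in X_f$.

By separation, at each position of a plan at most one $K_e$ has a member ending there, and at most one has a member starting there. Since every $Y_e$ is non-empty, every history can be extended by every action. So only the restriction at length 0 can block an action.

(a) The restriction does not block the first action of a member of $K_e$ at a state in $\widehat X_e$. Hence $K_e$ is SE there. Its executions end in $\widehat Y_e$ by the definition of history.

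(b) Let $\sigma=a_1\cdots a_n$. Put $B_n=Y$. For $m<n$, put $B_m=X_f$ if $a_{m+1}\cdots a_n$ has a prefix in $K_f$, and $B_m=\varnothing$ if there is no such $f$.

We choose non-empty sets $U_m$ and points $t_m\in U_m$ recursively. Put $U_0=X$. For $m>0$, put $U_m=Y_e$ if there are $e$ and $l<m$ with $t_l\in X_e$ and $a_{l+1}\cdots a_m\in K_e$. Otherwise put $U_m=T$. In all cases choose $t_m$ outside $B_m$ if possible. Thus
$$t_m\in B_m\quad\text{implies}\quad U_m\subseteq B_m.\tag{1}$$

We claim that for each $m$ there is a chain $e_1,\dots,e_r$ from $X$ to $U_m$ such that $a_1\cdots a_m$ has a suffix in $K_{e_1}\cdots K_{e_r}$. If $U_m$ was defined as $X$ or $T$, take the empty chain. Otherwise take $l$ and $e$ as above. Then $t_l\in X_e=B_l$, so $U_l\subseteq X_e$ by (1). Append $e$ to the chain for $l$.

The sequence $t_0a_1\cdots a_nt_n$ is a history. Its first action, if any, is not blocked, because $\sigma$ is SE at $t_0\in\widehat X$. So this history is reached from $t_0$ by $\sigma$, and $t_n\in Y$. By (1), $U_n\subseteq Y$, and the chain for $n$ is as required.

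(c) Each $t\in X$, viewed as a history, has an $a$-successor. So $a$ begins a member of some $K_f$ with $t\in X_f$. If $a\in K_e$, separation forces $f=e$, and hence $X\subseteq X_e$. Moreover, $t\,a\,t'$ is then an $a$-successor of $t$ for every $t'\in Y_e$. Hence $Y_e\subseteq Y$. ∎

It remains to find witnesses that an agent of level 1 cannot combine. We use the length-lexicographic normal forms familiar from string rewriting [6]. Enumerate $\mathsf{Act}$, and order plans first by length and then lexicographically. This is a well-order, and it is preserved by adding a common prefix or suffix. A plan is *normal* if it is the least member of its class. It follows that **factors of normal plans are normal**.

For a faithful congruence, each $\langle a\rangle$ contains exactly one normal action, so there are infinitely many normal actions. Also, by (F1), if a plan contains only normal actions, then its normal form contains exactly the same actions.

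**Lemma 2.** *Let $\approx$ be faithful and not literal. There is a finite set $C$ of normal actions with the following property. For every infinite set $Z$ of normal actions disjoint from $C$, there is an infinite set $L\subseteq(C\cup Z)^*$ of normal plans such that*

- **(i)** *every member of $L$ contains an action from $Z$, and no action from $Z$ occurs in two members;*
- **(ii)** *$\sigma\tau$ is not normal for any distinct $\sigma,\tau\in L$.*

*Proof.* Take two equivalent plans that violate literality, and replace each of their actions by its normal form. The resulting plans are equivalent and distinct. The larger one, $u$, is not normal, but consists of normal actions. Let $C$ be the set of actions in $u$.

Given $Z$, call an infinite set of normal plans over $C\cup Z$ a *pool* if it satisfies (i) and each of its members contains every action of $C$. The normal forms of the plans $uz$, for $z\in Z$, form a pool.

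Suppose that no pool satisfies (ii). Removing finitely many members from a pool leaves a pool. So from any pool we can successively extract infinitely many disjoint pairs $(\sigma,\tau)$ with $\sigma\tau$ normal. These products again form a pool. Call this operation *pairing*.

We show by induction on $v\in C^*$ that there is a pool all of whose members have $v$ as a factor. For $v=\epsilon$, any pool will do. Given a pool for $v$ and an action $c\in C$, pair twice. This gives a pool of products $\sigma_1\sigma_2\sigma_3\sigma_4$. From each product, cut out a factor that starts with an occurrence of $c$ in $\sigma_1$ and ends with an occurrence of $v$ in $\sigma_4$. These factors are normal and contain $\sigma_2$, so they form a pool. They all begin with $c$ and end with $v$. One more pairing therefore gives a pool for $vc$.

For $v=u$, we find that $u$ is a factor of a normal plan, a contradiction. ∎

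**Proposition 2 (Realization).** *For every ability structure $\mathcal A$ there are a $\mathcal P$-model $\mathcal M$ and a surjection $\lambda:W\to T$ such that $[\![\varphi]\!]^{\mathcal M}=\lambda^{-1}([\![\varphi]\!]^{\mathcal A})$ for all $\varphi$. If there is just one agent and she is generative, $\mathcal M$ can be taken full.*

*Proof.* For $i$ of level 1, take $C_i$ from Lemma 2. For the other agents, put $C_i=\varnothing$.

Choose infinite sets $Z_i$ of $\approx_i$-normal actions so that the sets $\langle z\rangle_i$, for $i\in\mathsf{Agt}$ and $z\in Z_i$, are pairwise disjoint and avoid every $\langle c\rangle_j$ with $c\in C_j$. This can be done by letting the agents choose in turn. At each stage only finitely many actions are excluded, by (F2), and they meet only finitely many of the infinitely many sets $\langle a\rangle_i$.

At level 1, let $L_i$ be the set given by Lemma 2 for $Z_i$. At the other levels, let $L_i=Z_i$. Assign distinct plans $\sigma_e\in L_i$ to the abilities $e\in D_i$, and put
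$$K_e=[\sigma_e]_i,\qquad \mathsf{Act}_i=\bigcup_{a\in C_i\cup Z_i}\langle a\rangle_i.$$
By (F1), (i) and the choice of the $Z_i$, we have:

$(\dagger)$ If $z\in Z_i$ occurs in $\sigma\in L_i$, then every member of $[\sigma]_i$ contains an action from $\langle z\rangle_i$. No action from $\langle z\rangle_i$ belongs to $\mathsf{Act}_j$ for $j\ne i$, or occurs in a member of $[\tau]_i$ for $\tau\in L_i\setminus\{\sigma\}$.

As $K_e\subseteq\mathsf{Act}_i^*$ for $e\in D_i$, the family $(K_e)$ is separated. Take $W$, $R$ and $\lambda$ from Lemma 1, with valuation $V\circ\lambda$. For selective $i$, let $S_i=\{[z]_i\mid z\in Z_i\}$. For generative $i$, let $S_i$ consist of the classes contained in $\mathsf{Act}_i^*$.

By induction on formulas, it suffices to prove that some $\pi\in S_i$ leads from $\widehat X$ to $\widehat Y$ iff $X\Rightarrow_iY$. This is clear for $X=\varnothing$, so assume $X\neq\varnothing$.

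$(\Leftarrow)$ For the empty chain, use $\{\epsilon\}$. For a chain of length 1, use (a). Longer chains occur only at level 2. There the congruence is literal, so $K_{e_1}\cdots K_{e_r}$ is a single class in $S_i$. By (a), it leads from $\widehat X$ to $\widehat Y$.

$(\Rightarrow)$ Suppose first that $i$ is selective and $\pi=[z]_i$. By (c), $z$ begins a member of some $K_f$. By $(\dagger)$, $f\in D_i$ and $\sigma_f=z$. By (c) again, $f$ is a chain from $X$ to $Y$.

Now suppose that $i$ is generative. Apply (b) to the normal member $\sigma$ of $\pi$. This gives a chain $e_1,\dots,e_r$ from $X$ to $Y$ and a suffix $\tau_1\cdots\tau_r$ of $\sigma$ with $\tau_k\in K_{e_k}$. Since $\sigma\in\mathsf{Act}_i^*$, $(\dagger)$ places every $e_k$ in $D_i$. At level 2 we are done.

At level 1, each $\tau_k$ is normal, and so equals $\sigma_{e_k}$. Each $\tau_k\tau_{k+1}$ is also normal, so $e_k=e_{k+1}$ by (ii). Therefore either $r=0$, or $e_1$ alone is a chain from $X$ to $Y$.

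For generative agents, the restriction to $\mathsf{Act}_i^*$ served only to exclude the abilities of other agents. With one agent it can be dropped. ∎

**Theorem 1.** *For every profile $\mathcal P$, the system $\mathbf B_{\mathcal P}$ is sound and strongly complete for the $\mathcal P$-models. For a single generative agent, it is also sound and strongly complete for the full $\mathcal P$-models.*

*Proof.* The system $\mathbf B$ is sound over all models [3]. For generative agents, $\{\epsilon\}\in S_i$, which validates $\mathrm{EMP}_i$. At level 2 we have $[\sigma]_i[\tau]_i=[\sigma\tau]_i$, which validates $\mathrm{COMP}_i$. Completeness follows from Propositions 1 and 2. ∎

### 3.2 Comparing the logics

The three levels give different logics. Take three points, each named by an atom, and two abilities carrying $(\{1\},\{2\})$ and $(\{2\},\{3\})$. This structure refutes EMP at level 0 and COMP at level 1. Proposition 2 transfers these failures to models.

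For selective agents, Theorem 1 strengthens the completeness theorem of [3]: every $\mathbf B$-consistent set has a model whose classes come from any faithful congruences fixed in advance. For an agent with all plans, it gives a dichotomy.

**Corollary 1.** *Let $\approx$ be faithful. The logic of the full single-agent models for $\approx$ is Wang's logic if $\approx$ is literal. Otherwise it is the strictly weaker logic $\mathbf B+\mathrm{EMP}$.*

*Proof.* Apply Theorem 1. Equality is literal, and its full models give Wang's semantics. ∎

Thus an agent who overlooks the order of a single pair of actions has the same logic as one who sees nothing in a plan but its set of actions.

### 3.3 Complexity

We apply selection to ability structures rather than to models, so the algorithm never consults the congruences. Keeping a counterexample for each failed inclusion is also the idea behind the NP bound for Wang's logic in [1], which refines the analysis of chains in [2].

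**Proposition 3.** *If $\varphi$ is satisfiable in an ability structure, then it is satisfiable in one with at most $(|\varphi|+1)^2$ points and at most $|\varphi|$ abilities.*

*Proof.* Let $\mathcal A$ satisfy $\varphi$. Let $\mathcal F$ consist of $\varnothing$ and the truth sets of the subformulas of $\varphi$. Form $T'$ by choosing a point of $X\setminus Y$ for all $X,Y\in\mathcal F$ with $X\not\subseteq Y$. Restriction to $T'$ preserves and reflects inclusions between members of $\mathcal F$, and hence also emptiness.

For each true subformula $\mathsf{Kh}_i(\psi,\chi)$ with $[\![\psi]\!]\neq\varnothing$, give agent $i$ an ability carrying $([\![\psi]\!]\cap T',[\![\chi]\!]\cap T')$. Both sets are non-empty. With the restricted valuation, this defines a structure $\mathcal A'$.

We show by induction that subformulas keep their truth values on $T'$. A subformula $\mathsf{Kh}_i(\psi,\chi)$ that is true in $\mathcal A$ is true in $\mathcal A'$ by construction. Conversely, suppose that it is true in $\mathcal A'$. If its precondition is empty there, it is empty in $\mathcal A$. Otherwise it has an admissible chain in $\mathcal A'$, whose inclusions also hold between the corresponding members of $\mathcal F$. Replace each ability in this chain by an admissible chain of $\mathcal A$ for the subformula it came from. At each of the three levels, the result is an admissible chain in $\mathcal A$. ∎

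**Theorem 2.** *For every profile $\mathcal P$, satisfiability over $\mathcal P$-models is NP-complete. The same holds over the full single-agent models for any faithful congruence.*

*Proof.* Hardness is inherited from propositional logic. By soundness and Propositions 1–3, a formula is satisfiable over the models in question iff it holds in an ability structure of the size given by Proposition 3. Guess such a structure and evaluate the subformulas bottom-up. Deciding $X\Rightarrow_iY$ takes only inclusion tests and graph reachability. ∎

The proof of Lemma 2 uses infinitely many actions. When the uncertainty concerns only order, counting can take their place.

**Theorem 3.** *Replace $\mathsf{Act}$ by a finite set $\Sigma$. Let $\approx$ be a congruence on $\Sigma^*$, other than equality, under which equivalent plans are rearrangements of each other. Then the formulas valid in its full single-agent models are exactly the theorems of $\mathbf B+\mathrm{EMP}$, and satisfiability is NP-complete.*

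*Proof.* We claim that for every $k$ there are $k$ normal plans of one positive length such that no product of two distinct ones is normal. Suppose this fails for some $k$. Then from any $m$ normal plans of one positive length we can extract at least $(m-k)/2$ disjoint pairs with normal products. We again call this pairing.

Call a set of normal plans of one length *$v$-aligned* if each $x\in\Sigma\cup\{v\}$ occurs at some position common to all its members. We show by induction on $v$ that there are arbitrarily large $v$-aligned sets.

For $v=\epsilon$, fix distinct $a,b\in\Sigma$, which exist because $\approx$ is not equality. For $0\le j\le N$, take a normal plan with $N+j$ occurrences of $a$, $2N-j$ of $b$, and $N$ of every other action. These $N+1$ plans are distinct and have the same length. In each of them, each action fills at least a fraction $\delta=1/(|\Sigma|+1)$ of the positions. By averaging, in any subset of these plans a given action occurs at a common position in at least a fraction $\delta$ of the members. Treating the actions in turn leaves an $\epsilon$-aligned set of size at least $\delta^{|\Sigma|}(N+1)$.

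To pass from $v$ to $vc$, pair a large $v$-aligned set twice. Cut each product $\sigma_1\sigma_2\sigma_3\sigma_4$ from the common occurrence of $c$ in $\sigma_1$ to the end of the common occurrence of $v$ in $\sigma_4$. The results are normal and have equal length. They carry their distinct factors $\sigma_2$ at the same position, so they are distinct and $\epsilon$-aligned. They all begin with $c$ and end with $v$, so one more pairing gives a large $vc$-aligned set.

Hence every plan is a factor of a normal plan, and $\approx$ is equality. This contradiction proves the claim.

Soundness holds because $[\epsilon]=\{\epsilon\}$. By Propositions 1 and 3, a consistent formula holds, at level 1, in a structure with finitely many abilities. Choose plans $\sigma_e$ for them as in the claim. The classes $[\sigma_e]$ are disjoint and all their members have the same length, so they form a separated family. The single-agent argument for level 1 in Proposition 2 now applies unchanged, and so does the algorithm of Theorem 2. ∎

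## 4 Limits of the NP bound

### 4.1 Counting modulo $n$

Fix $n\ge2$. Write $\sigma\equiv_n\tau$ if each action occurs equally often in $\sigma$ and $\tau$ modulo $n$. This congruence violates (F1). Its classes form the countable abelian group $G=\bigoplus_{\mathsf{Act}}\mathbb Z_n$. Throughout this subsection, models are full single-agent models for $\equiv_n$. We write $\mathbf 1_j$ for the $j$th unit vector of $\mathbb Z_n^k$.

**Lemma 3.** *In such a model, let $\lambda$ map $W$ onto a finite set $T$. For $1\le j\le k$, let $g_j\in G$ lead from $\lambda^{-1}(X_j)$ to $\lambda^{-1}(Y_j)$. Suppose that some class is SE at $w$. Then every plan is SE at $w$. Moreover, for every finite path from $w$ there is a map $c:G\to T$ such that, for all $g$ and $j$:*

- **(a)** *if $c(g)\in X_j$, then $c(g+g_j)\in Y_j$;*
- **(b)** *if a prefix of the path has class $g$ and ends in $\lambda^{-1}(X_j)$, then $c(g+g_j)\in Y_j$.*

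*Proof.* Every plan $\sigma$ is a prefix of $\sigma^n\tau$, which is equivalent to $\tau$. So every plan is SE at $w$. We can therefore extend the path to an infinite one that has infinitely many prefixes in each class. Let $c(g)$ be a value that $\lambda$ takes infinitely often at the ends of prefixes of class $g$.

Suppose that some prefix of class $g$ ends in $\lambda^{-1}(X_j)$. Take a longer prefix of class $g+g_j$ that ends with value $c(g+g_j)$. The segment between the two has class $g_j$, so this value lies in $Y_j$. This proves both (a) and (b). ∎

**Proposition 4.** *Satisfiability for $\equiv_n$ is in NEXPTIME.*

*Proof.* Let $\mathcal M$ satisfy $\varphi$. Let $\lambda(w)$ be the set of subformulas of $\varphi$ true at $w$, and put $T=\lambda(W)$. List the true subformulas $\mathsf{Kh}(\psi_j,\chi_j)$, for $1\le j\le k$, with witnesses $g_j$. Let $X_j$ and $Y_j$ consist of the members of $T$ that contain $\psi_j$ and $\chi_j$, respectively. Put $H=\mathbb Z_n^k$, and define a homomorphism $\theta:H\to G$ by $\theta(\mathbf 1_j)=g_j$.

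We build a model whose states are labelled by members of $T$. It uses actions $a_1,\dots,a_k,b$, and interprets every other action as the identity. It has two kinds of component.

A *dead component* comes from a state $w$ of $\mathcal M$ at which no class is SE. It is a single state labelled $\lambda(w)$, with no $a_j$- or $b$-successors. Its label belongs to no $X_j$.

A *live component* comes from a state $w$ at which all plans are SE, a pair $(h,s)\in H\times\mathbb Z_n$, and a path of class $\theta(h)$ from $w$ to some $w'$. Take $c$ from Lemma 3 for this path, and put $d=c\circ\theta$. The component has two parts.

- The first is a copy of $H$. The state $x$ has label $d(x)$, an $a_j$-edge to $x+\mathbf 1_j$, and a $b$-loop.
- The second is a path $p_0,\dots,p_N$ spelling $b^{s'}a_1^{h_1}\cdots a_k^{h_k}b$. Here $s'\equiv s-1\pmod n$, and all exponents lie in $\{0,\dots,n-1\}$. Let $x_m\in H$ count the actions $a_j$ among the first $m$ steps. Label $p_0$ by $\lambda(w)$, $p_N$ by $\lambda(w')$, and every other $p_m$ by $d(x_m)$. Each $p_m$ also has an $a_j$-edge to $x_m+\mathbf 1_j$ and a $b$-edge to $x_m$ in the first part.

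We check that in a live component the class of $a_j$ leads from labels in $X_j$ to labels in $Y_j$. All plans are SE there. Say that $x\in H$ has position $x$, and that $p_m$ has position $x_m$. If a state at position $x$ has its label in $X_j$, then $d(x+\mathbf 1_j)\in Y_j$ by Lemma 3. An execution of a plan equivalent to $a_j$ from this state ends at position $x+\mathbf 1_j$, and not at $p_0$. So only executions ending at $p_N$ need attention.

Apart from identity steps, such an execution follows the path from some $p_m$ with $m<N$. Its number of $b$'s is a multiple of $n$. If $m>0$, that number lies between 1 and $n-1$, so $m=0$. It follows that $h=\mathbf 1_j$. Then $w'$ was reached from $w$ by a plan in $g_j$, and $\lambda(w')\in Y_j$, as required.

Now take the disjoint union of the following components. First, for each $t\in T$, include a component containing the label $t$. It is either dead, or live with $h=0$ and $w'=w$. Next consider each false subformula $\mathsf{Kh}(\psi,\chi)$ and each $(h,s)$. The class $\theta(h)$ fails as a witness in $\mathcal M$, for one of two reasons.

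- It is not SE at some $\psi$-state $w$. By Lemma 3, no class is SE at $w$. Include the dead component of $w$. Every class fails there, since every class has a member starting with $b$.
- It is SE at all $\psi$-states, but takes some $\psi$-state $w$ to a $\neg\chi$-state $w'$. Include the corresponding live component. Its path refutes every class whose counts of $a_1,\dots,a_k,b$ are $(h,s)$.

Let an atom hold at the states whose label contains it. By induction, the same is then true of every subformula of $\varphi$. Thus $\varphi$ has a model of exponential size in which all but $k+1$ actions are the identity.

Such a model can be guessed and checked in exponential time. A class is SE at a state iff every reachable state has successors for all of $a_1,\dots,a_k,b$. The states reached by a class depend only on its counts $(h,s)$, and are found by reachability in the product of the model with $H\times\mathbb Z_n$. ∎

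For the lower bound, the difficulty is that different knowing how formulas may have different witnesses. We overcome it by forcing many sets to be translates of one set. A translation that moves that set off itself then does the same to all of them.

**Proposition 5.** *Satisfiability for $\equiv_n$ is NEXPTIME-hard.*

*Proof.* A *dependency quantified Boolean formula* consists of a propositional formula $\beta(x_1,\dots,x_k,y_1,\dots,y_m)$ and sets $I_1,\dots,I_m\subseteq\{1,\dots,k\}$. It is *true* if each $y_l$ can be chosen as a function of $(x_i)_{i\in I_l}$ so that $\beta$ holds for all values of the $x_i$. Deciding this is NEXPTIME-complete [10].

*Step 1: a colouring problem.* Let $\kappa=2$ for even $n$, and $\kappa=3$ for odd $n$. There are $\kappa$-colourings of $\mathbb Z_n$ in which consecutive elements differ, and each of them uses all $\kappa$ colours.

Introduce atoms $\mathit{col}_{i,u}$ for $1\le i\le k$ and $0\le u<\kappa$. Let $\alpha$ say that $\beta$ holds and that, for each $i$, exactly one $\mathit{col}_{i,u}$ holds and $x_i\leftrightarrow\mathit{col}_{i,0}$. Put
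$$N_i=\{x_{i'}\mid i'\ne i\}\cup\{y_l\mid i\notin I_l\}.$$
Let $\Pi_i$ consist of the atoms $\mathit{col}_{i,u}$ and the formulas
$$(\mathit{col}_{i,u}\wedge v)\vee(\mathit{col}_{i,u'}\wedge\neg v)\qquad(u\ne u',\ v\in N_i).$$
Two valuations satisfying $\alpha$ share no true member of $\Pi_i$ iff their $i$th colours differ and they agree on $N_i$.

A *solution* is a map $d$ from $H=\mathbb Z_n^k$ to valuations satisfying $\alpha$ such that $d(h)$ and $d(h+\mathbf 1_i)$ never share a true member of $\Pi_i$.

In a solution, $x_i$ depends only on $h_i$. It takes both truth values, because every line in direction $i$ uses all colours. Also, $y_l$ depends only on $(h_i)_{i\in I_l}$. Choosing one value of $h_i$ for each truth value of $x_i$ shows that the input is true. Conversely, if the input is true, let the $i$th colour be that of $h_i$ in a fixed colouring of $\mathbb Z_n$ as above. This determines the $x_i$, and the given functions determine the $y_l$. So a solution exists iff the input is true.

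*Step 2: the formula.* Let $J_i=\{i\}\times\Pi_i\times\mathbb Z_n\times\{1,2,3\}$ and $J=\bigcup_iJ_i$. For $j\in J$, write $P_j$ and $s_j$ for its second and third components. Take fresh atoms $q$, $p_i$ and $r_j$. Let $\mathit{few}_{i,s}$ say that at most two of the atoms $r_j$ with $j\in J_i$ and $s_j=s$ are false. Let $\Phi$ be the conjunction of:

1. $\mathsf Eq\wedge\mathsf{Kh}(q,q)$;
2. $\mathsf{Kh}(p_i,\neg p_i)\wedge\mathsf{Kh}(p_i,r_j)\wedge\mathsf{Kh}(r_j,p_i)$, for all $i$ and $j\in J_i$;
3. $\mathsf A\big(q\to(\alpha\wedge\bigwedge_{j}(r_j\leftrightarrow P_j))\big)$;
4. $\mathsf A\big(\neg q\to\bigwedge_i\bigvee_s\mathit{few}_{i,s}\big)$.

This formula is computable in polynomial time.

*Step 3: from a model to a solution.* Let $\lambda$ give the valuation of a state on the atoms of $\Phi$. Apply Lemma 3 to the witnesses for items 1 and 2, and to the empty path at a $q$-state. For an atom $v$, put $G_v=\{g\mid c(g)\models v\}$.

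By (b), $G_q\neq\varnothing$. By (a), there are elements $g_i,u_j,u'_j$ of $G$ such that, for $j\in J_i$,
$$(G_{p_i}+g_i)\cap G_{p_i}=\varnothing,\qquad G_{p_i}+u_j\subseteq G_{r_j},\qquad G_{r_j}+u'_j\subseteq G_{p_i}.$$
Translation by $u_j+u'_j$ maps $G_{p_i}$ into itself. It has finite order, so it maps $G_{p_i}$ onto itself. Hence the last inclusion is an equality, and $G_{r_j}$ is a translate of $G_{p_i}$. Since $G$ is abelian,
$$(G_{r_j}+g_i)\cap G_{r_j}=\varnothing\qquad(j\in J_i).\tag{2}$$

Let $g\in G_q$. Some $\mathit{col}_{i,u}$ holds in $c(g)$. By item 3, for each $s$ there are three true atoms $r_j$ with $j\in J_i$ and $s_j=s$. By (2), they are false in $c(g+g_i)$. So item 4 gives $g+g_i\in G_q$. Fix $g_0\in G_q$. By item 3 and (2), the map $h\mapsto c(g_0+\sum_ih_ig_i)$ is a solution.

*Step 4: from a solution $d$ to a model.* Let $F=\mathbb Z_n^J$, with unit vectors $f_j$. Let $\ell:F\to\mathbb Z_n$ be the homomorphism with $\ell(f_j)=s_j$. The states are the elements of $H\times F$. Assign one action to each translation of this group, and interpret the other actions as the identity. Equivalent plans then perform the same translation.

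At $(h,f)$, interpret the atoms of $\alpha$ by $d(h)$, and let $q$ hold iff $f=0$. If $f=f_j$ with $j\in J_i$, let $p_i$ hold iff $d(h)\models P_j$. For every other $f$, let $p_i$ hold iff $h_i=\ell(f)$. For $j\in J_i$, let $r_j$ hold at $(h,f)$ iff $p_i$ holds at $(h,f+f_j)$.

Items 1 and 3 are immediate. Item 2 is witnessed by the translations $(\mathbf 1_i,0)$, $(0,-f_j)$ and $(0,f_j)$. For item 4, let $f\ne0$. If $f+f_j$ is a unit vector, then $f$ has exactly two non-zero coordinates, and $j$ is one of them. So for all but at most two $j\in J_i$, the atom $r_j$ holds iff $s_j=h_i-\ell(f)$. Hence $\mathit{few}_{i,s}$ holds for $s=h_i-\ell(f)$. ∎

Propositions 4 and 5 give the exact bound.

**Theorem 4.** *For each $n\ge2$, satisfiability over the full single-agent models for $\equiv_n$ is NEXPTIME-complete.*

We can now treat agents whose confusions are given by general laws. For a set $\mathcal E$ of monoid identities, let $\approx_{\mathcal E}$ be the congruence generated by their instances, where variables range over all plans, including $\epsilon$.

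**Corollary 2.** *Consider the full single-agent models for $\approx_{\mathcal E}$.*

1. *If every identity has the same variables on both sides, satisfiability is NP-complete. The logic is Wang's if all the identities are trivial, and $\mathbf B+\mathrm{EMP}$ otherwise.*
2. *If some identity has a variable on one side only, and $\mathcal E$ entails $xy=yx$ but not $x=y$, satisfiability is NEXPTIME-complete.*

*Proof.* In case 1, equivalent plans contain the same actions. So the congruence is faithful, and it is literal only if it is equality. Apply Corollary 1 and Theorem 2.

In case 2, erasing all other variables from that identity gives $x^m=\epsilon$ for some $m\ge1$. Let $n$ be the least positive exponent for which this law follows from $\mathcal E$. Then $n\ge2$, and commutativity gives ${\equiv_n}\subseteq{\approx_{\mathcal E}}$. Conversely, erasing all actions but one from two equivalent plans gives a law $x^r=x^s$. By minimality, $n$ divides $r-s$. So the two congruences coincide, and Theorem 4 applies. ∎

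### 4.2 Two agents with all plans

Proposition 2 gives each agent some actions that the others lack. This freedom cannot be removed in general.

**Theorem 5.** *There are decidable faithful congruences $\approx_1$ and $\approx_2$ such that satisfiability over their full two-agent models is undecidable.*

*Proof.* Take a computable enumeration $q_0,q_1,\dots$ of an undecidable set $Q$ of odd primes. Divide $\{3,4,\dots\}$ into consecutive intervals of lengths $q_0,q_1,\dots$, and let $\nu$ rotate each interval by one place. Then $\nu$ is computable. For an odd prime $p$, the map $\nu^p$ has a fixed point iff $p\in Q$.

A *block* of a plan is a maximal run of one action. Let $O_1$ be the set of plans with at least four blocks. Let $O_2$ be the set of plans with six consecutive blocks of which the second has some length $l\ge3$ and the fifth has length $\nu(l)$. Both sets are closed under adding prefixes and suffixes.

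In the manner of a Rees quotient, put $\sigma\approx_i\tau$ if $\sigma=\tau$, or if both plans lie in $O_i$ and contain the same actions. These are decidable faithful congruences. For an odd prime $p$, take atoms $s_m$ indexed by $\mathbb Z_p$ and put
$$\gamma_p=\bigwedge_{m\in\mathbb Z_p}\big(\mathsf{Kh}_1(s_m,s_{m+1})\wedge\neg\mathsf{Kh}_2(s_m,s_{m+2})\big).$$
We show that $\gamma_p$ has a full model iff $p\in Q$.

$(\Rightarrow)$ Choose a plan $\sigma_m$ from a witness for $\mathsf{Kh}_1(s_m,s_{m+1})$, as follows. If the witness is a singleton outside $O_1$, take its member, which has at most three blocks. Otherwise it consists of all plans in $O_1$ with a given set of actions $\{c_1,\dots,c_r\}$, where $r\ge2$. In that case take $(c_1\cdots c_r)^2$, whose blocks all have length 1.

The plan $\sigma_m\sigma_{m+1}$ leads from $[\![s_m]\!]$ to $[\![s_{m+2}]\!]$. Its $\approx_2$-class therefore cannot be a singleton, so it lies in $O_2$. If either factor were of the second kind, all blocks of length at least 3 in the product would lie among three consecutive blocks. This is impossible in $O_2$. So both factors have at most three blocks. As the product has at least six, each factor has exactly three, and no blocks merge. Their middle blocks have lengths $l_m$ and $l_{m+1}=\nu(l_m)$. Hence $\nu^p(l_0)=l_0$.

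$(\Leftarrow)$ Let $\nu^p(l)=l$, and put $\sigma_m=a\,b^{\nu^m(l)}c$ for three distinct actions $a,b,c$. Take a directed cycle spelling $\sigma_0\cdots\sigma_{p-1}$, with $s_m$ true only at the state where $\sigma_m$ starts. The class $\{\sigma_m\}$ witnesses $\mathsf{Kh}_1(s_m,s_{m+1})$.

A plan $\tau$ leading from $[\![s_m]\!]$ to $[\![s_{m+2}]\!]$ begins with $\sigma_m\sigma_{m+1}$, so it lies in $O_2$. Then $\tau\approx_2b\tau$, and $b\tau$ cannot be executed at the $s_m$-state. So $\mathsf{Kh}_2(s_m,s_{m+2})$ fails. ∎

## 5 Final Remarks

The completeness and NP-completeness theorems of [3] extend to every profile of faithful congruences. The logic depends only on whether each agent is selective or generative and, for generative agents, on whether the congruence is literal. The central step is Lemma 2: a single non-literal confusion produces infinitely many normal plans, no two of which combine into a normal plan. Theorems 4 and 5 show that the hypotheses on faithfulness and on availability cannot simply be dropped.

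**Future work.** First, our certificates are small, but the models built in Lemma 1 can be infinite. We do not know whether every profile has the finite model property. Second, apart from the theory that identifies all plans, Corollary 2 omits exactly the theories of non-commutative groups of finite exponent. The proofs of Propositions 4 and 5 use commutativity, so these cases need another argument. Finally, it remains to determine which tuples of faithful congruences have a decidable logic when all agents have all plans.
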